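# One Inequality Suffices: When Edges Matter Beyond Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) do not always outperform classifiers that ignore the graph. Manir and Oates (2026) characterize when a gain is possible: edges lower the Bayes risk exactly when they have positive mutual information with the labels, given the node-side inputs. Their proof takes several information-theoretic facts for granted. We give a self-contained proof from the inequality $\log s\le s-1$ and one conditioning step. It holds for every joint distribution, and gives necessity for every proper scoring rule and sufficiency for every strictly proper one. It needs neither conditional independence nor the equality case of Jensen's inequality. The ingredients are classical, and the simplification is modest: it shortens the complete argument for general scoring rules, but does not improve on the textbook argument for log loss alone.

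## 1. Introduction

A GNN predicts node labels from node features and edges. Whether the edges help is often discussed through homophily, or through label informativeness (Platonov et al., 2023). Neither statistic accounts for what the features already reveal.

Manir and Oates (2026) therefore use the conditional mutual information $I(Y;E\mid\tilde X)$ between labels $Y$ and edges $E$, given node-side information $\tilde X$. Their central result, announced in their abstract and stated as Proposition 6.1, says that edges can reduce the Bayes risk if and only if this quantity is positive. They pose the problem for proper scoring rules and work it out for log loss.

Their printed proof is brief because it relies on three facts without proving them:

- the optimal log-loss risk equals the conditional entropy;
- zero conditional mutual information implies conditional independence;
- conditional independence makes the posteriors with and without edges agree.

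The first is Gibbs' inequality and the second is its equality case, so these facts contain the work. Two questions follow:

- **How short is the argument when nothing is quoted?**
- **For which losses does the criterion hold?**

### 1.1 Our Contributions

**(A) A complete proof from one inequality.** We prove the criterion by comparing the two posteriors directly (Theorem 3.1). A single sum-of-squares bound shows both that the posterior minimizes log loss and that zero information forces the posteriors to coincide.

**(B) The scope of the criterion.** The proof gives a strict gain under the given distribution for every strictly proper rule. We show that strictness cannot be dropped, and that node-by-node scoring requires a node-by-node criterion (Proposition 3.2).

**(C) Limitations.** The theorem and the inequality are known (Section 4). What we remove is the separate equality-case analysis and the passage through conditional independence. For log loss alone, the standard argument already avoids both, and there we match the simplest proof we know without beating it.

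## 2. Background and Problem Setup

### 2.1 Graphs, Predictors, and Posteriors

Fix a finite node set $V$. The edge set $E$, the labels $Y$, and the node-side information $\tilde X$ have an arbitrary joint distribution. The labels lie in a finite set $\mathcal Y$ with at least two elements, such as $\{1,\dots,C\}^V$. The variable $\tilde X$ may take values in any measurable space, so continuous features and positional encodings are allowed.

Let $Z$ be either $\tilde X$ or $(\tilde X,E)$. A *$Z$-predictor* is a measurable function of $Z$ with values in the probability simplex $\Delta(\mathcal Y)$. We regard it as a random probability vector, and call it *edge-aware* when $Z=(\tilde X,E)$. Every $\tilde X$-predictor is also an edge-aware predictor.

The *posterior* $r_Z(y):=\Pr(Y=y\mid Z)$ is a $Z$-predictor. We write
$$
p:=r_{\tilde X},\qquad q:=r_{(\tilde X,E)}.
$$

### 2.2 Scoring Rules and Bayes Risk

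A *scoring rule* is a measurable map $\ell:\Delta(\mathcal Y)\times\mathcal Y\to[0,\infty]$. With the convention $0\cdot\infty=0$, put
$$
L(a,b):=\sum_y a(y)\,\ell(b,y).
$$
The rule is *proper* if $L(a,a)\le L(a,b)$ for all $a,b\in\Delta(\mathcal Y)$. It is *strictly proper* if this inequality is strict whenever $b\ne a$. The risk and Bayes risk are
$$
R(f):=\mathbb E\,\ell(f,Y),\qquad R^*(Z):=\inf_{Z\text{-predictors }f}R(f).
$$

Nonnegativity is only a normalization. A proper rule with values in $(-\infty,\infty]$ satisfies $\ell(b,y)\ge\ell(\delta_y,y)$, so adding a constant makes it nonnegative.

Strictly proper rules have finite Bayes risks. Indeed, for the uniform vector $u$ and any $b\neq u$ we have $L(u,u)<L(u,b)\le\infty$, so the constant predictor $u$ has bounded loss.

### 2.3 Edge–Label Information

*Log loss* is $\ell(b,y)=-\log b(y)$, with natural logarithms. We mark its quantities by a subscript. The conditional entropy is $H(Y\mid Z):=\mathbb E[-\log r_Z(Y)]$, which is finite because $\mathcal Y$ is finite and $-t\log t$ is bounded on $[0,1]$. By definition,
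$$
I(Y;E\mid\tilde X):=H(Y\mid\tilde X)-H(Y\mid\tilde X,E)=R_{\log}(p)-R_{\log}(q).
\tag{1}
$$
We assume no other property of entropy or mutual information, and we do not assume that log loss is proper.

## 3. When Do Edges Help?

### 3.1 Necessity and Sufficiency

**Theorem 3.1 (Edges help exactly when they are informative).** *For every joint distribution of $(\tilde X,E,Y)$:*

1. *(Necessity) If $I(Y;E\mid\tilde X)=0$, then $R^*(\tilde X,E)=R^*(\tilde X)$ under every proper scoring rule.*
2. *(Sufficiency) If $I(Y;E\mid\tilde X)>0$, then the edge-aware predictor $q$ satisfies $R(q)<R^*(\tilde X)$ under every strictly proper scoring rule.*
3. *(Log loss) Log loss is strictly proper, and*
$$
R^*_{\log}(\tilde X)-R^*_{\log}(\tilde X,E)=I(Y;E\mid\tilde X).
$$

**Proof.** See Appendix A.1.

**Interpretation.** The best predictors without and with edges are $p$ and $q$, and the information vanishes exactly when $p=q$ almost surely. The theorem contains Proposition 6.1 of Manir and Oates (2026) and the risk identity that precedes it. Their sufficiency clause asserts a gain for some data distribution. Part 2 gives it for the distribution at hand, as their proof also does for log loss.

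**What any proof must contain.** Take $\tilde X$ constant, let $Y$ have law $a$, and let $E$ be a one-to-one function of $Y$ on the support of $a$. Every finite probability vector arises this way when $V$ is large enough. Part 3 then reads
$$
\inf_b L_{\log}(a,b)=L_{\log}(a,a),
$$
which is Gibbs' inequality. Every proof of the theorem therefore proves that inequality. Ours adds little beyond conditioning on $Z$.

### 3.2 Limits of the Criterion

**Proposition 3.2 (Accuracy and node-wise scoring).**

1. *Sufficiency can fail for a rule that is proper but not strictly proper. In particular, it can fail for classification error.*
2. *Suppose each node receives its own forecast $f_v$, and the risk is $\sum_v\mathbb E\,\ell(f_v,y_v)$ with $\ell$ strictly proper. Then edges lower the Bayes risk if and only if $I(y_v;E\mid\tilde X)>0$ for some $v$. This condition does not follow from $I(Y;E\mid\tilde X)>0$.*

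**Proof.** See Appendix A.2.

**Implication.** Theorem 3.1 concerns unrestricted probabilistic prediction of the whole label vector. By itself it does not guarantee higher accuracy, or a gain for any particular architecture.

## 4. Related Work

**Information and log loss.** Measuring information by a reduction in Bayes risk is classical; see DeGroot (1962). The identity in Part 3 is standard (Jiao et al., 2015; Xu and Raginsky, 2020, Section 3.1). The usual proof that zero conditional mutual information implies conditional independence uses the equality case of Jensen's inequality (Cover and Thomas, 2006, Section 2.6).

**Proper scoring rules.** The closest earlier work is Holzmann and Eulert (2014, Theorem 3 and Corollary 4). For real-valued outcomes, they show that added information lowers the optimal strictly proper score unless the posterior is unchanged. Applying this both to log loss and to the given rule yields the criterion for strictly proper rules, once log loss is shown to be strictly proper. Our proof compresses that route for finite label sets and includes this last step. The conditioning argument is theirs and Bröcker's (2009, Section 2). Related statements appear in Kong and Schoenebeck (2018, Lemma 2.6) and Zheng and Raskutti (2026, Lemma 1).

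**The sum-of-squares bound.** Inequality (2) below is the classical bound of squared Hellinger distance by Kullback–Leibler divergence (Tsybakov, 2009, Lemma 2.4). Its derivation from $\log s\le s-1$ is also standard (Sanz-Alonso et al., 2018, Lemma 4.2). We reproduce it in full, so no cited result is needed to check the proof.

## 5. Conclusion

The criterion of Manir and Oates follows from one scalar inequality and one conditioning step. Keeping the sum of squares in Gibbs' inequality makes its equality case immediate, and the same few lines then cover all strictly proper scoring rules.

## Impact Statement

This note concerns the proof of an existing theoretical result. It introduces no model or dataset.

## Appendix A. Proofs

### A.1 Proof of Theorem 3.1

For $a,b\in\Delta(\mathcal Y)$, apply $\log s\le s-1$ at $s=\sqrt{b(y)/a(y)}$, with $\log 0=-\infty$:
$$
\begin{aligned}
L_{\log}(a,b)-L_{\log}(a,a)
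&=-2\sum_{y:\,a(y)>0}a(y)\log\sqrt{\frac{b(y)}{a(y)}}\\
&\ge 2-2\sum_y\sqrt{a(y)b(y)}
=\bigl\|\sqrt a-\sqrt b\bigr\|_2^2 .
\end{aligned}
\tag{2}
$$
Hence log loss is strictly proper.

For any proper rule and any $Z$-predictor $f$, conditioning on $Z$ gives
$$
R(f)=\mathbb E\,L(r_Z,f)\ \ge\ \mathbb E\,L(r_Z,r_Z)=R(r_Z).
\tag{3}
$$
So $R^*(\tilde X)=R(p)$ and $R^*(\tilde X,E)=R(q)$. With (1), this proves Part 3. Since $p$ and $q$ are both edge-aware predictors, (3) also gives $R(p)=\mathbb E\,L(q,p)$ and $R(q)=\mathbb E\,L(q,q)$.

**Necessity.** By (1) and (2), $I(Y;E\mid\tilde X)\ge\mathbb E\|\sqrt q-\sqrt p\|_2^2$. If the information is zero, then $p=q$ almost surely, so $R(p)=R(q)$.

**Sufficiency.** If the information is positive, (1) shows that $p\ne q$ with positive probability. For a strictly proper rule, $L(q,q)\le L(q,p)$ always holds and is strict on that event. Since $R(q)$ is finite, taking expectations gives $R(q)<R(p)=R^*(\tilde X)$. ∎

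### A.2 Proof of Proposition 3.2

Both examples have two nodes, labels in $\{1,2\}$, and constant $\tilde X$.

**Classification error.** Let $\ell(b,y)=\mathbf 1\{y\ne\arg\max b\}$, with ties broken in a fixed order. This rule is proper, because
$$
L(a,b)=1-a(\arg\max b)\ge 1-\max_y a(y)=L(a,a).
$$
Let the edge be present with probability $1/2$, and set $y_2=1$. Let $y_1=1$ with probability $0.9$ when the edge is present, and with probability $0.7$ otherwise. Then $p\ne q$, so $I(Y;E\mid\tilde X)\ge\mathbb E\|\sqrt q-\sqrt p\|_2^2>0$. However, $(1,1)$ is the most likely labeling in either case, and both Bayes risks equal $0.2$.

**Node-wise scoring.** The forecasts $f_v$ can be optimized separately, so the gap in Bayes risk is the sum of the gaps at the nodes. Apply Theorem 3.1 with $y_v$ in place of $Y$. The gap at $v$ is positive if $I(y_v;E\mid\tilde X)>0$ and zero otherwise, which proves the equivalence.

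Finally, let $y_1,y_2$ be independent and uniform, with the edge present exactly when $y_1=y_2$. Then $I(Y;E\mid\tilde X)=\log4-\log2>0$. Each $y_v$ remains uniform given $E$, so $I(y_v;E\mid\tilde X)=0$ for both nodes. ∎
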